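# Krasnoselskii–Mann Type Iterations for Two Nonexpansive Mappings in Real Hilbert Spaces: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Moradi and Mohitazar asserts the weak convergence of a Mann type iteration for two nonexpansive mappings. It cannot be proved at full strength, because it is false: we give a periodic counterexample on the real line. We then give a short, self-contained proof of a corrected theorem. Suppose that the mappings have a common fixed point, the weights of each mapping have infinite sum, and the residual vectors are bounded and have summable weights. Then the iterates converge weakly to a common fixed point if and only if their successive differences converge weakly to zero. In particular, the original statement holds if the weight of the current iterate is eventually bounded away from zero, or if both mappings are averaged. Under the error bound assumed by those authors, the same criterion holds for strong convergence.

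**Keywords:** Fixed point, Hilbert space, Mann iteration, Nonexpansive mapping, Asymptotic regularity.

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rightharpoonup$ denotes weak convergence. A mapping $T:C\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on $C$. It is *averaged* if $T=(1-\theta)I+\theta R$ with $\theta\in\,]0,1[$ and $R$ nonexpansive. Its fixed point set is $F(T)$.

The iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ goes back to Krasnoselskii [9] and Mann [10]. For a nonexpansive self-mapping with a fixed point, it converges weakly when $\sum\alpha_n(1-\alpha_n)=\infty$ [13]. Kanzow and Shehu [8] proved a version with errors. Moradi and Mohitazar [11] then considered

$$x_{n+1}=\alpha_nx_n+\beta_nT_1x_n+\gamma_nT_2x_n+\lambda_nr_n,\qquad n\ge1. \tag{1}$$

Our **standing assumptions** are as follows. The mappings $T_1,T_2:C\to H$ are nonexpansive, and $F=F(T_1)\cap F(T_2)\ne\emptyset$. The four weights in (1) lie in $[0,1]$ and have sum $1$. The iterates lie in $C$, as they must for (1) to be defined. We use the following conditions:

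- (a) $\sum\lambda_n<\infty$;
- (b) $\sum\alpha_n\beta_n=\sum\alpha_n\gamma_n=\infty$;
- (b′) $\sum\beta_n=\sum\gamma_n=\infty$, which is weaker than (b);
- (c) $\{r_n\}$ is bounded.

**Statement 1.1** (asserted in [11, Theorem 2.1]). *If $T_1,T_2$ map $C$ into itself and (a), (b), (c) hold, then $\{x_n\}$ converges weakly to a point of $F$.*

**This statement is false.**

**Example 1.2.** Let $C=H=\mathbb R$, $T_1x=|x|$ and $T_2x=-|x|$. Both mappings are nonexpansive, and $F=\{0\}$. Take $x_1=1$ and $\lambda_n=r_n=0$, and let $(\alpha_n,\beta_n,\gamma_n)$ run periodically through

$$(\tfrac12,\tfrac12,0),\qquad(0,0,1),\qquad(\tfrac12,0,\tfrac12),\qquad(0,1,0).$$

Each of $\alpha_n\beta_n$ and $\alpha_n\gamma_n$ equals $\frac14$ once in every period, so (a), (b), (c) hold. But the iterates are

$$1,\ 1,\ -1,\ -1,\ 1,\ 1,\ -1,\ -1,\ \dots$$

Requiring positive weights does not help. Replace each of the four weights $w$ at step $n$ by $(1-2^{-n})w+2^{-n}/4$. Then (a), (b), (c) still hold, the signs of the iterates are unchanged, and $|x_n|\ge\prod_{k\ge1}(1-\frac54\,2^{-k})>0$.

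The error in [11] occurs just before its equation (3). From $\sum\alpha_n\beta_n\,g_1(\|x_n-T_1x_n\|)<\infty$ and (b), it is inferred that $\|x_n-T_1x_n\|\to0$. Only the lower limit need vanish. In the periodic example these residuals are $0,0,2,2,0,0,2,2,\dots$

Our corrected theorem is modelled on Bruck's result [4] that, for a nonexpansive self-mapping $T$ with a fixed point, $\{T^nx\}$ converges weakly if and only if $T^{n+1}x-T^nx\rightharpoonup0$. Condition (b′) is the one used in finite dimensions by Aharoni and Censor [1] for projections, and by Censor, Reem and Zaknoon [5] for continuous cutters.

The idea of looking at the moments when the iteration passes from one mapping to another comes from the theory of unrestricted products. See Amemiya and Andô [2] and, for nonlinear mappings, Dye and Reich [7] and Dye, Kuczumow, Lin and Reich [6]. We recall that the last two papers treat products of two mappings under additional conditions on the mappings, but we have not rechecked their exact statements. Our additional step is to reduce arbitrary weights to this situation by discarding a summable part of them.

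The proof uses none of the four lemmas quoted in [11]. It needs only the following standard computations, the last of which is the one behind Opial's lemma [12].

**Lemma 1.3.** *Assume (a) and (c). For every $z\in C$,*

$$\|x_{n+1}-z\|\le\|x_n-z\|+\beta_n\|T_1z-z\|+\gamma_n\|T_2z-z\|+\lambda_n\|r_n-z\|. \tag{2}$$

*The limit $\ell(p)=\lim\|x_n-p\|^2$ exists for every $p\in F$. Moreover, $\sum c_n<\infty$, where*

$$c_n=\alpha_n\|x_{n+1}-x_n\|^2+\beta_n\|x_{n+1}-T_1x_n\|^2+\gamma_n\|x_{n+1}-T_2x_n\|^2. \tag{3}$$

*Finally, if $n_j\to\infty$ and $x_{n_j}\rightharpoonup q$, then for all $p\in F$ and $z\in H$,*

$$\|x_{n_j}-z\|^2\longrightarrow \ell(p)+\|q-z\|^2-\|q-p\|^2. \tag{4}$$

**Proof.** Inequality (2) follows from (1) and $\|T_ix_n-z\|\le\|x_n-z\|+\|T_iz-z\|$. For $p\in F$ it shows that $\|x_n-p\|+\sum_{k\ge n}\lambda_k\|r_k-p\|$ is nonincreasing, so $\ell(p)$ exists.

A convex combination $y=\sum w_iy_i$ satisfies

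$$\sum w_i\|y_i-y\|^2=\sum w_i\|y_i-p\|^2-\|y-p\|^2.$$

Applied to (1), this gives

$$c_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\lambda_n\|r_n-p\|^2,$$

so $\sum c_n<\infty$. For (4), note that $\|x-z\|^2-\|x-p\|^2$ is a continuous affine function of $x$. □

Section 2 proves the corrected theorem and shows exactly which sequences $\{\alpha_n\}$ make Statement 1.1 valid. Section 3 treats strong convergence. Section 4 shows that the applications in [11] remain true.

## 2 Weak Convergence

**Theorem 2.1.** *Under the standing assumptions and (a), (b′), (c), the sequence $\{x_n\}$ converges weakly to a point of $F$ if and only if $x_{n+1}-x_n\rightharpoonup0$.*

**Proof.** Necessity is clear. Suppose that $x_{n+1}-x_n\rightharpoonup0$. By Lemma 1.3, $\{x_n\}$ is bounded, and its weak cluster points lie in the closed convex set $C$. All index sequences below tend to infinity.

*Step 1: Active indices.* Choose positive numbers $\varepsilon_n\to0$ with $\sum c_n/\varepsilon_n<\infty$. The classical choice $\varepsilon_n^2=\sum_{k\ge n}(c_k+2^{-k})$ works, since then $c_n/\varepsilon_n\le2(\varepsilon_n-\varepsilon_{n+1})$. Put

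$$N_i=\{n:\ \|x_{n+1}-T_ix_n\|^2\le\varepsilon_n\},\qquad i=1,2.$$

By (3), $\beta_n\le c_n/\varepsilon_n$ outside $N_1$, and $\gamma_n\le c_n/\varepsilon_n$ outside $N_2$. Hence

$$\sum_{n\notin N_1}\beta_n<\infty,\qquad\sum_{n\notin N_2}\gamma_n<\infty, \tag{5}$$

and by (b′) both sets are infinite.

Call the elements of $N_1\cup N_2$ *active*, and let $n^+$ be the first active index greater than $n$. By boundedness, $\|x_{n+1}-x_n\|\le M(\beta_n+\gamma_n+\lambda_n)$ for some $M$. By (5) and (a), these step lengths are summable over the inactive indices. Therefore

$$\|x_{n^+}-x_{n+1}\|\to0,\qquad\text{and so}\qquad x_{n^+}-x_n\rightharpoonup0. \tag{6}$$

*Step 2: If $n_j\in N_i$ and $x_{n_j}\rightharpoonup q$, then $T_iq=q$.* We have $x_{n_j+1}\rightharpoonup q$ and

$$\|x_{n_j+1}-T_iq\|\le\|x_{n_j}-q\|+\sqrt{\varepsilon_{n_j}}.$$

Square both sides and pass to the limit, using (4) with any $p\in F$. The terms $\ell(p)-\|q-p\|^2$ cancel, leaving $\|q-T_iq\|^2\le0$.

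*Step 3: Every weak cluster point $q$ lies in $F$.* By (6), $q$ is a weak limit along active indices. Passing to a subsequence and using the symmetry between the mappings, we may assume that $x_{n_j}\rightharpoonup q$ with $n_j\in N_1$. Then $T_1q=q$ by Step 2.

Let $m_j$ be the first element of $N_2$ greater than $n_j$, and let $k_j$ be the last element of $N_1$ smaller than $m_j$. Then $k_j\ge n_j$ and $k_j^+=m_j$. By (6), after passing to a subsequence, $x_{k_j}$ and $x_{m_j}$ have a common weak limit $p$. Step 2, applied to each, gives $p\in F$.

Sum (2) with $z=q$ over $n_j<n<m_j$. None of these indices lies in $N_2$, and $T_1q=q$. Thus (5), (a) and (c) give

$$\|x_{m_j}-q\|\le\|x_{n_j+1}-q\|+o(1).$$

Since $x_{m_j}\rightharpoonup p$ and $x_{n_j+1}\rightharpoonup q$, formula (4) yields

$$\ell(p)+\|p-q\|^2\le\ell(p)-\|p-q\|^2.$$

Hence $q=p\in F$.

*Step 4: Uniqueness.* If $p,q\in F$ are weak cluster points, then (4) with $z=q$ gives $\ell(q)=\ell(p)-\|p-q\|^2$. Interchanging $p$ and $q$ and adding, we get $p=q$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and this point lies in $F$. □

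The criterion can often be verified from the data alone.

**Corollary 2.2.** *In addition to the standing assumptions, (a) and (c), assume one of the following:*

- *(i) (b′) holds and $\liminf\alpha_n>0$;*
- *(ii) (b′) holds and $T_1,T_2$ are averaged;*
- *(iii) (b) holds and $\beta_n=\theta_n(\beta_n+\gamma_n)$, where $\theta_n\in[0,1]$ and $\sum|\theta_{n+1}-\theta_n|<\infty$.*

*Then $\|x_{n+1}-x_n\|\to0$, and $\{x_n\}$ converges weakly to a point of $F$.*

**Proof.** By Theorem 2.1, only the first assertion needs proof.

(i) This follows from $\alpha_n\|x_{n+1}-x_n\|^2\le c_n\to0$.

(ii) Taking the larger of the two averaging constants, write $T_i=(1-\theta)I+\theta R_i$ with $R_i$ nonexpansive. Then $F(R_i)=F(T_i)$, and (1) is an iteration for $R_1,R_2$ in which these mappings have weights $\theta\beta_n,\theta\gamma_n$. The weight of $x_n$ is at least $(1-\theta)(1-\lambda_n)$, so (i) applies.

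(iii) We use the classical argument for one mapping. Put

$$t_n=\beta_n+\gamma_n,\qquad S_n=\theta_nT_1+(1-\theta_n)T_2,\qquad d_n=\|x_n-S_nx_n\|.$$

Then $x_{n+1}=(1-t_n)x_n+t_nS_nx_n+e_n$, where $e_n=\lambda_n(r_n-x_n)$ and $\sum\|e_n\|<\infty$. Since $S_n$ is nonexpansive,

$$\|x_{n+1}-S_nx_{n+1}\|\le\|x_{n+1}-S_nx_n\|+\|x_{n+1}-x_n\|\le d_n+2\|e_n\|.$$

Consequently

$$d_{n+1}\le d_n+2\|e_n\|+|\theta_{n+1}-\theta_n|\,\|T_1x_{n+1}-T_2x_{n+1}\|.$$

The added terms are summable, so $\{d_n\}$ converges. By convexity and $\alpha_n+t_n\le1$,

$$c_n\ge\alpha_n\|x_{n+1}-x_n\|^2+t_n\|x_{n+1}-S_nx_n\|^2\ge\alpha_nt_nd_n^2.$$

Since $\sum\alpha_nt_n=\infty$, the limit of $d_n$ is $0$. Finally, $\|x_{n+1}-x_n\|\le d_n+\|e_n\|$. □

Case (iii) includes $\beta_n=\gamma_n$, so it covers Corollary 2.2 and Example 2.4 of [11]. The next example shows that case (i) is sharp.

**Example 2.3.** Let $\{\alpha_n\}\subset[0,1]$ be any sequence with $\liminf\alpha_n=0$ and $\sum\alpha_n(1-\alpha_n)=\infty$. The second condition is forced by (b). Choose $0=n_0<n_1<\cdots$ such that, for $k\ge1$,

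$$\alpha_{n_k}\le4^{-k},\qquad\sum_{n_{k-1}<n<n_k}\alpha_n(1-\alpha_n)\ge1.$$

Use the mappings of Example 1.2, with $x_1=1$ and $\lambda_n=r_n=0$. At a nonzero point, one mapping fixes the point and the other changes its sign. If $n$ is not one of the $n_k$, give the weight $1-\alpha_n$ to the mapping that fixes $x_n$, so that $x_{n+1}=x_n$. If $n=n_k$, give it to the other mapping, so that $x_{n+1}=-(1-2\alpha_n)x_n$.

The mappings alternate from block to block, so (b) holds. The iterates change sign infinitely often and satisfy $|x_n|\ge\prod_{k\ge1}(1-2\cdot4^{-k})>0$, so they diverge.

Thus, for a given sequence $\{\alpha_n\}$ compatible with (b), *Statement 1.1 holds for all choices of the remaining data if and only if $\liminf\alpha_n>0$.*

## 3 Strong Convergence

Theorem 3.1 of [11] asserts strong convergence under (a), (b), (c) and the following error bound:

- (d) there is a nondecreasing $f:[0,\infty[\,\to[0,\infty[$ with $f^{-1}(0)=\{0\}$ such that $f(d(x,F))\le\|x-T_1x\|+\|x-T_2x\|$ for all $x\in C$.

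Example 1.2 satisfies (d) with $f(t)=2t$, so this assertion is also false. The same example refutes the versions for $N$ mappings [11, Theorems 2.3 and 3.3] at $N=2$. We give a correction for two mappings only.

**Theorem 3.1.** *Under the standing assumptions and (a), (b′), (c), (d), the sequence $\{x_n\}$ converges strongly to a point of $F$ if and only if $\|x_{n+1}-x_n\|\to0$. In particular, when (d) holds, the convergence in Corollary 2.2 is strong.*

**Proof.** Necessity is clear. Suppose that $\|x_{n+1}-x_n\|\to0$, and keep the notation of the proof of Theorem 2.1. Then $\|x_n-T_ix_n\|\to0$ along $N_i$, and $\|x_{n^+}-x_n\|\to0$ by (6).

Both sets $N_i$ are infinite, so the construction in Step 3 gives $k_j\to\infty$ with $k_j\in N_1$ and $m_j=k_j^+\in N_2$. Hence $\|x_{k_j}-T_1x_{k_j}\|\to0$ and

$$\|x_{k_j}-T_2x_{k_j}\|\le2\|x_{k_j}-x_{m_j}\|+\|x_{m_j}-T_2x_{m_j}\|\to0.$$

By (d), there are $p_j\in F$ with $\|x_{k_j}-p_j\|\to0$. The sequence $\{p_j\}$ is bounded, so (2) gives

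$$\sup_{n\ge k_j}\|x_n-p_j\|\le\|x_{k_j}-p_j\|+\sum_{n\ge k_j}\lambda_n\|r_n-p_j\|\longrightarrow0.$$

Thus $\{x_n\}$ is a Cauchy sequence, and its limit lies in $F$ by Theorem 2.1. □

## 4 Applications

Theorems 4.1–4.4 of [11] were deduced from the two false statements. They are nevertheless true, even with (b′) in place of (b).

We use the following standard facts [3, Chapters 4 and 23]. Let $T$ be the resolvent $(I+\mu A)^{-1}$ of a maximal monotone operator $A$, where $\mu>0$, or the projection $P_K$ onto a nonempty closed convex set $K$. Then $T$ is defined on all of $H$, and $2T-I$ is nonexpansive, so $T$ is averaged. Its fixed point set is $A^{-1}(0)$ or $K$, respectively.

**Theorem 4.1.** *Let $A,B:H\to2^H$ be maximal monotone with $A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, and let $\mu>0$. Take $C=H$, $T_1=(I+\mu A)^{-1}$ and $T_2=(I+\mu B)^{-1}$ in (1). Under (a), (b′), (c), the iterates converge weakly to a common zero of $A$ and $B$. If (d) also holds, they converge strongly.*

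**Proof.** Apply Corollary 2.2(ii) and Theorem 3.1. □

**Theorem 4.2.** *Let $K_1,K_2\subseteq H$ be closed convex sets with $K_1\cap K_2\ne\emptyset$. Take $C=H$ and $T_i=P_{K_i}$ in (1). Under (a), (b′), (c), the iterates converge weakly to a point of $K_1\cap K_2$. If (d) also holds, they converge strongly.*

**Proof.** Again apply Corollary 2.2(ii) and Theorem 3.1. □

## References

[1] Aharoni, R., Censor, Y., *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl., 1989, **120**, P. 165–175.

[2] Amemiya, I., Andô, T., *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), 1965, **26**, P. 239–244.

[3] Bauschke, H.H., Combettes, P.L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] Bruck, R.E., *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., 1978, **29**, P. 1–16.

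[5] Censor, Y., Reem, D., Zaknoon, M., *A generalized block-iterative projection method for the common fixed point problem induced by cutters*, 2022, arXiv:2204.09770.

[6] Dye, J., Kuczumow, T., Lin, P.-K., Reich, S., *Convergence of unrestricted products of nonexpansive mappings in spaces with the Opial property*, Nonlinear Anal., 1996, **26**, P. 767–773.

[7] Dye, J., Reich, S., *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., 1992, **18**, P. 199–207.

[8] Kanzow, C., Shehu, Y., *Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces*, Comput. Optim. Appl., 2017, **67**, P. 595–620.

[9] Krasnoselskii, M.A., *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk, 1955, **10**, P. 123–127.

[10] Mann, W.R., *Mean value methods in iteration*, Proc. Amer. Math. Soc., 1953, **4**, P. 506–510.

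[11] Moradi, S., Mohitazar, N., *Generalized Krasnoselskii–Mann type iterations for two nonexpansive mappings in real Hilbert spaces*, Adv. Math. Fin. App., 2023, **8**(2), P. 351–365.

[12] Opial, Z., *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 1967, **73**, P. 591–597.

[13] Reich, S., *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., 1979, **67**, P. 274–276.
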